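# Exceptional parameters of a fourth-order Newton-type family under Lipschitz conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a one-parameter family of three-step methods with a frozen derivative. On smooth scalar equations with nonzero second derivative at the root, its order is four unless $\beta=1/5$. Assuming only that the derivative is Lipschitz near the root and invertible at it, we determine all pairs $(p,q)$ formed by the worst-case one-step orders of Newton's method and of a member of the family. For real scalar equations and $\beta\notin[-1/3,1/5]$, one always has $q=3p-2$. For every nonzero $\beta\in[-1/3,1/5]$, the additional pairs are exactly $(2,q)$ with $4<q\le\infty$, and some equation with $p=2$ is solved in one step from every point near its root. In real Banach spaces of dimension at least two, the only restrictions are $p\ge2$ and $q\ge2p$, for every $\beta$.

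**Mathematics Subject Classification (2020):** 65H05, 65J15, 41A27.

**Keywords:** Local convergence, order of convergence, Lipschitz condition, frozen derivative, inverse theorem.

## 1. Introduction

Throughout, $B_1,B_2$ are real Banach spaces, $D\subseteq B_1$ is open and $F:D\to B_2$ is Fréchet differentiable. We study how fast a zero $x^*$ of $F$ is approached by the scheme

$$
\begin{cases}
y_n=x_n-F'(x_n)^{-1}F(x_n),\\
z_n=y_n-\frac1\beta F'(x_n)^{-1}F(y_n),\\
x_{n+1}=z_n-F'(x_n)^{-1}\big((2-\tfrac1\beta-\beta)F(y_n)+\beta F(z_n)\big),
\end{cases}\tag{1.1}
$$

where $\beta\in\mathbb R\setminus\{0\}$. This fourth-order family was studied in [8]. The member $\beta=1/5$, which goes back to [4], gains an order on smooth scalar equations. Argyros, Kansal and Kanwar [3] obtained a convergence ball for (1.1) under hypotheses whose local content is

$$
F(x^*)=0,\qquad F'(x^*)\text{ has a bounded inverse},\qquad F'\text{ is Lipschitz near }x^*.\tag{H}
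$$

Related local convergence theorems appear in [2, 7, 9]. In [3] the order is left to be estimated numerically. The special role of $1/5$ comes from a Taylor expansion, which (H) does not provide. We therefore ask: *which orders can (1.1) have under (H), and is $1/5$ still the only exceptional parameter?*

Write $y(x)$ for the Newton map and $\Phi(x)$ for the map $x_n\mapsto x_{n+1}$ in (1.1). Their worst-case one-step orders are

$$
p=\sup\{k:\|y(x)-x^*\|=O(\|x-x^*\|^k)\},\qquad
q=\sup\{k:\|\Phi(x)-x^*\|=O(\|x-x^*\|^k)\}.
$$

See [6, 10] for the usual notions of order. We compare $q$ with $p$ because both methods become faster when $F$ is unusually close to an affine map.

To see that the question is not empty, take $F(x)=x-x|x|$ near $x^*=0$. Then (H) holds and $p=2$. Example 3.1 gives

$$
\Phi(x)=-\tfrac85x^3|x|+O(|x|^5)\quad(\beta=\tfrac15),\qquad
\Phi(x)=18x^5+O(x^6)\quad(\beta=-\tfrac13).
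$$

So the extra order has moved to a different member of the family.

We prove that, for real scalar equations satisfying (H), the law $q=3p-2$ can fail if and only if $\beta$ belongs to

$$
\mathcal E=[-\tfrac13,0)\cup(0,\tfrac15].
$$

For each $\beta\in\mathcal E$, every order $q\in(4,\infty]$ occurs with $p=2$. We also find the sharp logarithmic rate at which the nonlinearity of such an equation can decay, and all pairs $(p,q)$ in higher dimensions.

The closest ideas we know are the construction of iterations from curves on which they are exact [1], and the inverse problem for Newton maps [5]. To our knowledge, neither the interval $\mathcal E$ nor an inverse theorem for (1.1) has appeared before. We use several classical tools: Landau's derivative inequality, the envelope solution of a Clairaut equation, and the Schauder–Tychonoff theorem.

Section 2 contains the results and proofs, and Section 3 gives examples.

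## 2. Local convergence

We begin with the parameters and functions used below. Put

$$
\mu=1-\frac1\beta,\qquad \theta=\frac{|\mu|}4.
$$

Then $\beta\mu=\beta-1$, $\mu\neq1$, and $\beta\in\mathcal E$ if and only if $\theta\ge1$. For $\beta\in\mathcal E$, put $\sigma=\log_2\theta\ge0$.

Replacing $F$ by $F'(x^*)^{-1}F(x^*+\cdot)$, we assume that $x^*=0$ and $F(x)=x+N(x)$, where $N(0)=0$ and $N'(0)=0$. Let $L>0$ be a Lipschitz constant of $N'$, and define

$$
S=N'(x),\qquad P=(I+S)^{-1},\qquad Y=Y(x)=N'(x)x-N(x).
$$

In the scalar case we write $s$ for $S$. We then also put $g(x)=N(x)/x$, $g(0)=0$, and

$$
H(y)=(1-\beta)\big(g(y)-g(\mu y)\big),
$$

$$
\Psi(y,s)=s^2-\big[(2-\beta)(1+s)-1\big]g(y)-\beta(1+s)\,w\,g(wy),\qquad w=1-\frac{1+g(y)}{\beta(1+s)}.
$$

Note that $Y=x^2g'(x)$ and $s=g(x)+Y/x$. In particular, $g$ is Lipschitz and $|g(x)|\le L|x|$.

**Lemma 2.1.** *Suppose that (H) holds.*

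*(a) We have $y=PY$ and*

$$
\Phi(x)=(I-P)^2y+P\big(P+(\beta-2)I\big)N(y)-\beta PN(z),\tag{2.1}
$$

$$
\Phi(x)=S^2Y+(\beta-1)N(Y)-\beta N(\mu Y)+O(\|x\|^5).\tag{2.2}
$$

*In the scalar case these identities read*

$$
\Phi(x)=\frac{y\,\Psi(y,s)}{(1+s)^2}=Y\big(s^2-H(Y)\big)+O(|x|^5).\tag{2.3}
$$

*(b) Let $k\ge2$. If $Y=O(\|x\|^k)$, then $N=O(\|x\|^k)$. If $N=O(\|x\|^k)$, then $S=O(\|x\|^{k/2})$. If $p=2$, then $N$ is not $O(\|x\|^k)$ for any $k>2$.*

*(c) In the scalar case, let $N(x_0)\ne0$. There is $x=tx_0$, $0<t\le1$, such that $\nu:=xs(x)/N(x)\ge3/2$ and*

$$
|N(x)|/|x|^l\ge|N(x_0)|/|x_0|^l\quad\text{for all }l\ge3/2.
$$

*At this point $Y=(\nu-1)N(x)$.*

*Proof.* (a) The formula $y=PY$ is immediate. We have $\Phi=y-P((2-\beta)F(y)+\beta F(z))$ and $\beta F(z)=\beta y-PF(y)+\beta N(z)$, which give (2.1). Next, $P=I+O(\|x\|)$, $y=Y+O(\|x\|^3)$ and $z=\mu Y+O(\|x\|^3)$. Since $I-P=PS$, and $N'=O(\|x\|^2)$ at points of norm $O(\|x\|^2)$, we get (2.2). In the scalar case $z=wy$, and (2.3) follows.

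(b) The first claim follows from $N(x)=\int_0^1t^{-2}Y(tx)\,dt$. For the second, use

$$
\|N'(x)h\|\le\|N(x+h)\|+\|N(x)\|+\tfrac L2\|h\|^2\quad\text{with }\|h\|=\|x\|^{k/2}.
$$

Thus $N=O(\|x\|^k)$ implies $p\ge1+k/2$, which gives the third claim.

(c) The function $|N(tx_0)|/t^{3/2}$ tends to zero as $t\to0$, so it attains a positive maximum on $(0,1]$. Its derivative there is nonnegative. This gives $\nu\ge3/2$, and the other assertions follow. $\square$

**Theorem 2.2.** *Let $\beta\ne0$. Under (H), we have $2\le p\le\infty$ and $2p\le q\le\infty$. In every real Banach space of dimension at least two, each such pair occurs for some $F$ satisfying (H).*

*Proof.* We always have $Y=O(\|x\|^2)$. If $Y=O(\|x\|^k)$ with $k\ge2$, then Lemma 2.1 gives $\Phi=O(\|x\|^{2k})+O(\|x\|^{k^2})$. Hence $q\ge2p$.

For the converse it suffices to work in $\mathbb R^2$, since $F$ can be extended by the identity on a closed complement. Let $p\ge2$ and $2p\le q<\infty$, and put $a=(3p-q)/2\le p/2$. Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi(0)=\psi'(0)=1$. Set

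$$
N(u,v)=(0,n(u,v)),\qquad n(u,v)=|u|^p\psi(\zeta),\qquad \zeta=v|u|^{-a},\qquad n(0,v)=0.
$$

For $u\neq0$, the second derivatives of $n$ are $O(|u|^{p-2}+|u|^{p-1-a}+|u|^{p-2a})$, hence bounded near the origin. The first derivatives are $O(|u|)$, so (H) holds.

The points $y,z$ lie on the axis $u=0$, where $N$ vanishes. By (2.1),

$$
y=\Big(0,\frac{Y_2}{1+n_v}\Big),\qquad \Phi=\Big(0,\frac{n_v^2Y_2}{(1+n_v)^3}\Big),
$$

where $Y_2=|u|^p\big((p-1)\psi(\zeta)+(1-a)\zeta\psi'(\zeta)\big)$ and $n_v=|u|^{p-a}\psi'(\zeta)$. The orders are at least $p$ and $3p-2a=q$, and the axis $v=0$ shows that they are no larger.

For $p<q=\infty$, take $n=|u|^p$. For $p=\infty$, take $n=0$. $\square$

On the real line the answer depends on $\beta$.

**Theorem 2.3.** *Let $\beta\neq0$ and let $F$ be a real scalar function satisfying (H). Then either $q=3p-2$, or $p=2$ and $q>4$. In the second case $\beta\in\mathcal E$ and*

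$$
\limsup_{x\to0}\frac{|N(x)|}{x^2}\Big(\ln\frac1{|x|}\Big)^{\sigma}>0.\tag{2.4}
$$

*Proof.* If $p=\infty$, then $q=\infty$ by Theorem 2.2.

Let $2<p<\infty$. Since $p^2>3p-2$, we can choose $2<k<p<l$, with $k,l$ arbitrarily close to $p$, so that $k^2>3l-2$. We have $Y,N=O(|x|^k)$ and $s=(Y+N)/x=O(|x|^{k-1})$. By (2.1),

$$
\Phi=\frac{s^2Y}{(1+s)^3}+O(|x|^{k^2}),
$$

so $q\ge3k-2$.

There is a sequence $x\to0$ along which both $|Y|/|x|^l$ and $|xs|/|x|^l$ tend to infinity. Indeed, if $N=O(|x|^l)$, any sequence with the first property has the second, and such a sequence exists because $l>p$. Otherwise, apply Lemma 2.1(c). Hence $q\le3l-2$, and $q=3p-2$ follows.

Since $q\ge4$ always holds, it remains to treat $p=2$, $q>4$. Fix $0<\gamma\le1/4$ with $4+4\gamma<q$. By (2.3), there are $C_0>0$ and $0<r_0<1$ such that

$$
|Y|\,|s^2-H(Y)|\le C_0|x|^{4+4\gamma}\qquad(|x|\le r_0).\tag{2.5}
$$

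By Lemma 2.1(b),

$$
N\text{ is not }O(|x|^{2+\gamma}).\tag{2.6}
$$

**Case 1: $\mu\le0$, that is, $0<\beta\le1$.** Put $K(r)=\sup_{0<|x|\le r}|N(x)|/x^2$. Since $(1-\beta)(1+|\mu|)=|\mu|$, there is $C_1>0$ such that, for small $r$,

$$
|H(Y(x))|\le|\mu|K(C_1r^2)|Y(x)|\qquad(|x|\le r).
$$

Given $|x_0|\le r$ with $N(x_0)\neq0$, choose $x$ by Lemma 2.1(c) and put $c=|N(x)|/x^2\ge|N(x_0)|/x_0^2$. Then

$$
|Y|\ge\frac{cx^2}2,\qquad \frac{s^2}{|Y|}=\frac{\nu^2}{\nu-1}\,c\ge4c.
$$

Dividing (2.5) by $Y^2$ gives $c\le\theta K(C_1r^2)+C_0r^{4\gamma}/c^2$. Considering $c\le r^\gamma$ and $c>r^\gamma$ separately, we obtain

$$
K(r)\le\theta K(C_1r^2)+(1+C_0)r^\gamma.
$$

Let $C_1r\le1/2$ and $R_n=(C_1r)^{2^n}/C_1\le2^{1-2^n}r$. Iteration yields

$$
K(r)\le\theta^nK(R_n)+Cr^\gamma,
$$

with $C$ independent of $n$ and $r$. The first term tends to zero if $\theta<1$. It also tends to zero if $\theta=2^\sigma\ge1$ and (2.4) fails, since then $K(R_n)=o(2^{-n\sigma})$. Either possibility contradicts (2.6), which proves the assertion in Case 1.

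**Case 2: $\mu>0$.** Here we propagate a lower bound for $|g|$ towards the root.

*Step 1: monotonicity.* From (2.5), for $0<|x|\le r_0$,

$$
|Y|\ge|x|^{2+2\gamma}\quad\Longrightarrow\quad|s^2-H(Y)|\le C_0|x|^{2+2\gamma}.\tag{2.7}
$$

Since $H(y)=O(|y|)$ and $g=s-Y/x$, there is $A\ge1$ such that $|g(x)|\le A|x|^{1+\gamma}$ whenever $|Y|=|x|^{2+2\gamma}$.

Let $\mathcal G$ consist of the four functions $G(t)=\pm g(\pm t)$ on $[0,r_0]$. At the corresponding point $x=\pm t$ we have $|s|=|G+tG'|$ and $Y=\omega t^2G'$, where the sign $\omega$ depends only on the two chosen signs. We claim that

$$
G(t)>At^{1+\gamma}\quad\Longrightarrow\quad G'(t)>t^{2\gamma}.\tag{2.8}
$$

Let $t_0$ be the largest point of $[0,t)$ with $G(t_0)=At_0^{1+\gamma}$. By the choice of $A$, the function $G'(u)-u^{2\gamma}$ has no zero on $(t_0,t]$. If it were negative there, integration would give $G(t)\le At^{1+\gamma}$. This proves (2.8). Consequently, for $t_1<t_2\le r_0$,

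$$
G(t_1)>At_2^{1+\gamma}\quad\Longrightarrow\quad G\text{ is strictly increasing on }[t_1,t_2].\tag{2.9}
$$

*Step 2: the inductive claim.* Put

$$
m=\max\{1,\mu\},\quad \rho=\min\{\mu,1/\mu\},\quad \kappa=\frac{|\mu-1|}8,\quad C_2=1+\frac{18m}\kappa+\mu A.
$$

Fix $\bar\varepsilon,\bar b>0$ sufficiently small in terms of the constants introduced so far. In particular, let $C_2\bar\varepsilon\le1/4$ and $\kappa L\bar b<1$. Call a triple $(c,b,\varepsilon)$ of positive numbers *admissible* if $\varepsilon\le\bar\varepsilon$, $b\le\bar b$, $b^\gamma\le\varepsilon^2c$, and some $G\in\mathcal G$ satisfies

$$
G(t)\ge ct\qquad(\varepsilon b\le t\le b).
$$

Necessarily $c\le L$. We claim that $(c',b',\varepsilon/2)$ is then admissible, where

$$
c'=\frac4\mu(1-C_2\varepsilon)c,\qquad b'=\kappa cb^2.\tag{2.10}
$$

The size conditions hold because $b'\le b$ and, for small $\bar b$,

$$
(b')^\gamma\le(\kappa L\bar b)^\gamma\varepsilon^2c\le(\varepsilon/2)^2c'.
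$$

Steps 3 and 4 prove the required lower bound.

*Step 3: a lower bound for $H$.* Put $\eta_0=9\varepsilon^2cb^2$ and $\eta_1=b^2G'(b)$. Then $\eta_0\ge b^{2+2\gamma}$. Since $G(b)\ge cb>Ab^{1+\gamma}$, (2.8) gives $\eta_1>b^{2+2\gamma}$. As $b^{2+2\gamma}\le\varepsilon^4c^2b^2$, applying (2.7) at $t=b$ yields

$$
H(\omega\eta_1)\ge(1-C_0\varepsilon^4)c^2b^2.\tag{2.11}
$$

Suppose that $\eta_0\le v\le\eta_1$. Since $t^2G'(t)\to0$ as $t\to0$, there is $t\in(0,b]$ with $t^2G'(t)=v$. If $t\ge\varepsilon b$, then

$$
G(t)+v/t\ge ct+v/t\ge2\sqrt{cv}.
$$

If $t<\varepsilon b$, then $v/t\ge3\sqrt{cv}$. Also $G'(t)>0$, so (2.8) applied to $-G$ gives

$$
G(t)\ge-At^{1+\gamma}\ge-A\varepsilon^3cb\ge-\sqrt{cv}.
$$

In both cases $s^2\ge4cv$. Using (2.7) and $b^{2+2\gamma}\le\varepsilon^2cv$, we conclude that

$$
H(\omega v)\ge(4-\varepsilon)cv\qquad(\eta_0\le v\le\eta_1).\tag{2.12}
$$

*Step 4: from $H$ back to $g$.* Let $W(u)=-g(\omega u)$, so that $W\in\mathcal G$. Since $1-\beta=\mu/(\mu-1)$, the definition of $H$ gives

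$$
W(u)-W(\rho u)=\frac{m(1-\rho)}\mu H(\omega u/m).\tag{2.13}
$$

By (2.9) applied to $-W$,

$$
H(\omega u/m)\ge0\quad\Longrightarrow\quad W(\rho u)\ge-Au^{1+\gamma}.\tag{2.14}
$$

Now let $\varepsilon b'/2\le u\le b'$. Then $u^\gamma\le\varepsilon^2c$ and $m\eta_0/u\le18m\varepsilon/\kappa<1$.

If $u\le m\eta_1$, let $n\ge1$ be the least integer with $\rho^nu<m\eta_0$. Sum (2.13) over $u,\rho u,\dots,\rho^{n-1}u$, and use (2.12) and (2.14). Since $\rho^n<18m\varepsilon/\kappa$, we get

$$
W(u)\ge\frac{(4-\varepsilon)(1-\rho^n)}\mu\,cu-A\varepsilon^2cu\ge c'u.
$$

If $u>m\eta_1$, use (2.11), (2.13), (2.14) and $m(1-\rho)=8\kappa$ to obtain

$$
W(m\eta_1)\ge\Big(\frac8\mu(1-C_0\varepsilon^4)-A\varepsilon^2\Big)cb'\ge\frac4\mu cb'>A(b')^{1+\gamma}.
$$

By (2.9), $W(u)\ge4cb'/\mu\ge c'u$. This proves the claim of Step 2.

*Step 5: iteration.* By (2.6), there are $G\in\mathcal G$ and $0<t_0\le\bar\varepsilon\bar b$ with $G(t_0)\ge\bar\varepsilon^{-3-\gamma}t_0^{1+\gamma}$. Put $b_0=t_0/\bar\varepsilon$ and $c_0=G(t_0)/b_0$. Then $b_0^\gamma\le\bar\varepsilon^2c_0$, and (2.9) shows that $(c_0,b_0,\bar\varepsilon)$ is admissible.

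Iterating (2.10) gives admissible triples $(c_n,b_n,2^{-n}\bar\varepsilon)$ with

$$
L\ge c_n\ge\tfrac12c_0\theta^{-n},\qquad \kappa Lb_n\le(\kappa Lb_0)^{2^n}.
$$

The first estimate forces $\theta\ge1$, so $\beta\in\mathcal E$. Together the estimates give $\liminf c_n(\ln(1/b_n))^\sigma>0$. Since $|N(x)|/x^2\ge c_n$ at one of the points $x=\pm b_n$, (2.4) follows. $\square$

Both the interval $\mathcal E$ and the exponent in (2.4) are sharp. To state this, put $\chi(x)=1$ if $\beta>0$, and $\chi(x)=-\operatorname{sign}x$ if $\beta<0$.

**Theorem 2.4.** *Let $\beta\in\mathcal E$. There is a real function $F$ near $0$ satisfying (H), with $F(0)=0$ and $F'(0)=1$, which is analytic away from $0$ and satisfies*

$$
F''(x)=(2+o(1))\,\chi(x)\Big(\ln\frac1{|x|}\Big)^{-\sigma},\qquad \Phi(x)=0\ \text{ for all }x\text{ near }0.\tag{2.15}
$$

*For this function $p=2$. For every $k>2$, the function $F_k(x)=F(x)+|x|^k$ satisfies (H) and has $p=2$, and its iteration map satisfies $|\Phi_k(x)|=|x|^{k+2+o(1)}$.*

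*Proof.* By (2.3), the method is exact if the intercept $y$ and the slope $1+s$ of each tangent line satisfy $\Psi(y,s)=0$. Given a trial function, we form the envelope of the lines satisfying this relation. We then find a fixed point of this operation.

*Step 1: trial functions.* Let $T$ be large. Let $\mathcal K$ be the set of pairs $(u_1,u_{-1})$ of holomorphic functions on $\operatorname{Re}t>T$ that are real on the real axis and satisfy

$$
|u_j(t)|\le(\operatorname{Re}t)^{-1/2}.
$$

This set is nonempty and convex. By Montel's theorem it is compact for locally uniform convergence. A pair in $\mathcal K$ defines

$$
N(x)=\chi(j)\,x^2t^{-\sigma}(1+u_j(t)),\qquad x=je^{-t},\quad j=\pm1.\tag{2.16}
$$

For complex arguments we regard $N$ and $g$ as functions of $(j,t)$. Powers and logarithms are principal. In Steps 2–4, all implied constants depend only on $\beta$, once $T$ is large.

*Step 2: the lines.* Fix $j$. Put $j_1=\chi(j)$ and $j_2=j_1\operatorname{sign}\mu$. Checking the two signs of $\beta$ gives

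$$
\chi(j_2)=\chi(j_1),\qquad -\mu j_1\chi(j_1)=|\mu|.
$$

Let $y=j_1e^{-\tau}$, where $\xi=\operatorname{Re}\tau>5T/4$, and let $|s|<2/\xi$. Then $w=\mu(1+O(1/\xi))$. Hence $wy=j_2e^{-\tilde\tau}$, with

$$
\tilde\tau=\tau-\ln|\mu|-\log(w/\mu)=\tau+O(1).
$$

Cauchy's estimate gives $u_{j_2}(\tilde\tau)=u_{j_2}(\tau)+O(1/\xi)$. Using $1-\beta=-\mu\beta$ and $\beta\mu^2=-\mu(1-\beta)$, we find

$$
\Psi(y,s)=s^2-|\mu|e^{-\tau}\tau^{-\sigma}Q(\tau,s),\qquad Q=1+v(\tau)+O(1/\xi),
$$

where $Q$ is holomorphic and $v=\beta u_{j_1}+(1-\beta)u_{j_2}$. Either $0<\beta<1$ or $j_1=j_2$, so

$$
|v(\tau)|\le\xi^{-1/2}.\tag{2.17}
$$

By Rouché's theorem on $|s|=1/\xi$, the equation

$$
s=jj_1|\mu|^{1/2}e^{-\tau/2}\tau^{-\sigma/2}Q(\tau,s)^{1/2}
$$

has exactly one root $s(\tau)$ inside this circle, and the root is simple. It is therefore holomorphic in $\tau$ and real for real $\tau$, and it satisfies $\Psi(y,s)=0$. Cauchy's estimate for the bounded function $\log Q(\tau,s(\tau))$ gives

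$$
s_\tau=-\tfrac12s\,(1+O(1/\xi))\qquad(\xi>3T/2).
$$

*Step 3: their envelope.* For $\xi>3T/2$, define

$$
X=y+(1+s)\frac{y_\tau}{s_\tau},\qquad V=(1+s)(X-y)-X.\tag{2.18}
$$

Since $y_\tau=-y$, we have $X=(2y/s)(1+O(1/\xi))$ and $V=y(1+O(1/\xi))$. Thus $X=je^{-\Theta(\tau)}$, where $\Theta$ is holomorphic, real on the real axis, and

$$
|2\Theta(\tau)-\tau+\sigma\log\tau|\le d
$$

for a constant $d$ depending only on $\beta$. Since $|\mu|/4=2^\sigma$, we also have

$$
\frac V{X^2}=\frac{s^2}{4y}\big(1+O(1/\xi)\big)=\chi(j)\Big(\frac\tau2\Big)^{-\sigma}\big(1+v(\tau)+O(1/\xi)\big).\tag{2.19}
$$

*Step 4: the fixed point.* For $\operatorname{Re}t>T$, put $\tau_0=2t+\sigma\log(2t)$. On the disc $|\tau-\tau_0|\le d+2$,

$$
\xi\ge2\operatorname{Re}t-d-2>3T/2,\qquad \frac\tau{2t}=1+O(|t|^{-3/4}).
$$

Hence $|2\Theta(\tau)-2t-(\tau-\tau_0)|\le d+1$ there. By Rouché's theorem, $\Theta(\tau)=t$ has a unique, simple root $\tau(t)$ in this disc. It is holomorphic in $t$ and real for real $t$.

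Define $\hat u_j$ by

$$
(V/X^2)(\tau(t))=\chi(j)t^{-\sigma}(1+\hat u_j(t)).
$$

For large $T$, (2.17) and (2.19) give

$$
|\hat u_j(t)|\le(2\operatorname{Re}t-d-2)^{-1/2}+O\big((\operatorname{Re}t)^{-3/4}\big)\le(\operatorname{Re}t)^{-1/2}.
$$

So $u\mapsto\hat u$ maps $\mathcal K$ into itself. It is continuous, because derivatives and simple roots of holomorphic functions depend continuously on the functions under locally uniform convergence.

The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Take such a point, and define $F(x)=x+N(x)$ by (2.16), with $F(0)=0$.

For real $x=je^{-t}$ we now have $F(x)=(1+s)(x-y)$, with $s$ and $y$ evaluated at $\tau(t)$. By (2.18),

$$
F'(x)=1+s+\big[s_\tau(x-y)-(1+s)y_\tau\big]\frac{d\tau}{dx}=1+s.
$$

So $y$ is the Newton point of $x$, and (2.3) gives $\Phi(x)=0$.

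Writing $N=x^2c(t)$, we have

$$
N'=x(2c-c'),\qquad N''=2c-3c'+c'',\qquad g'=c-c'.
$$

Cauchy's estimates give $c',c''=o(c)$ as $t\to+\infty$. This proves (H) and (2.15). It also gives

$$
g'(x)\sim\chi(x)\big(\ln(1/|x|)\big)^{-\sigma},\qquad g''(x)=O(1/|x|),\qquad |y(x)|=|x|^{2+o(1)}.\tag{2.20}
$$

In particular, $p=2$.

*Step 5: finite orders.* Let $y,s,\Psi$ refer to $F$, and let $y_k,s_k,\Psi_k$ refer to $F_k$, which clearly satisfies (H). Then

$$
s_k-s=\frac{k|x|^k}x,\qquad y_k-y=\frac{F(x)(s_k-s)}{(1+s)^2}-\frac{|x|^k}{1+s}+O(|x|^{2k-1}).
$$

In particular $y_k\sim y$, so $F_k$ has $p=2$. By (2.20), for small $y\ne0$ and $s$,

$$
\Psi_y\sim\mu\chi(y)\big(\ln(1/|y|)\big)^{-\sigma},\qquad \Psi_{yy}=O(1/|y|),\qquad \Psi_{ys},\Psi_{ss}=O(1).
$$

Differentiate the identity $\Psi(y(x),s(x))=0$ and divide by $F''(x)\ne0$. This gives

$$
\Psi_y\frac{F(x)}{(1+s)^2}+\Psi_s=0.
$$

Since $g$ is Lipschitz, we also have $\Psi_k-\Psi=O(|y|^{k-1})$. Taylor's formula now yields

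$$
\Psi_k(y_k,s_k)=-\frac{\Psi_y(y,s)}{1+s}|x|^k+O\big(|x|^{2k}/|y|\big).
$$

The first term has modulus $|x|^{k+o(1)}$, and it dominates because $2k-2>k$. By (2.3), $|\Phi_k(x)|=|x|^{k+2+o(1)}$. $\square$

**Corollary 2.5.** *Fix $\beta\ne0$. The set of pairs $(p,q)$ attained by real scalar functions satisfying (H) is*

$$
\{(p,3p-2):2\le p\le\infty\}\qquad\text{if }\beta\notin\mathcal E,
$$

$$
\{(p,3p-2):2\le p\le\infty\}\cup\{(2,q):4<q\le\infty\}\qquad\text{if }\beta\in\mathcal E.
$$

*Proof.* By Theorems 2.3 and 2.4, it remains to realize the pairs $(p,3p-2)$. Take $x+|x|^p$ for $2<p<\infty$, and $x$ for $p=\infty$. For $x+x^2$, (2.3) gives $\Phi=(4+\mu)x^4+O(|x|^5)$, which realizes $(2,4)$ if $\beta\ne1/5$. For $\beta=1/5$, use Example 3.1. $\square$

**Remark 2.6.**

1. Call $\beta$ *exceptional* for a class of scalar functions satisfying (H) if some member has $q\ne3p-2$. If $F\in C^2$ and $c=F''(0)/2\ne0$, then (2.3) gives $\Phi=(4+\mu)c^3x^4+o(x^4)$, so only $1/5$ can be exceptional. If $F''(0)=0$, we compare the decay of $F''$ with (2.4). Together with Theorem 2.4 and the function $x+x^2$, this gives the following table.

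   | Regularity near the root | Exceptional parameters |
   |---|---|
   | $F'$ Lipschitz | $[-1/3,0)\cup(0,1/5]$ |
   | $F\in C^2$ | $(-1/3,0)\cup(0,1/5]$ |
   | $F\in C^2$, $F''(x)-F''(0)=O((\ln(1/\lvert x\rvert))^{-a})$, $a>0$ fixed | $\{1/5\}\cup\{\beta:\lvert1-1/\beta\rvert\ge2^{a+2}\}$ |
   | $F''$ Hölder continuous | $\{1/5\}$ |

   The last row explains why Taylor expansions detect just one point of $\mathcal E$.

2. The upper bound on $q$ in Theorem 2.3 concerns the worst case over starting points, and an individual orbit may be faster. For the functions $F_k$, however, every orbit starting near $0$, other than $0$ itself, satisfies $\ln|x_{n+1}|/\ln|x_n|\to k+2$. Hence the quotients defining the computational order of convergence tend to $k+2$.

## 3. Numerical examples

We close with three explicit equations.

**Example 3.1.** Let $F(x)=x-x|x|$. Then $g=-|x|$, $s=-2|x|$ and $Y=-x|x|$. By (2.3),

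$$
\Phi(x)=-\big[4-(1-\beta)(|\mu|-1)\big]x^3|x|+O(|x|^5).
$$

The bracket equals $8/5$ for $\beta=1/5$. It vanishes exactly for $\beta=-1/3$ and $\beta=(7-\sqrt{41})/4\approx0.1492$. Both values lie in $\mathcal E$, as Theorem 2.3 requires.

For $\beta=-1/3$ and small $x>0$, we have $y=-x^2/(1-2x)$ and

$$
\Psi=4x^2+y\big(4+10x+O(x^2)\big)=-18x^3+O(x^4).
$$

Since $\Phi$ is odd, $\Phi(x)=18x^5+O(x^6)$. Starting from $x_0=0.01$, one gets $x_1\approx1.96\cdot10^{-9}$ for $\beta=-1/3$, and $x_1\approx-1.50\cdot10^{-8}$ for $\beta=1/5$.

**Example 3.2.** Let $F(x)=x+x^2/\ln(1/|x|)$, with $F(0)=0$. This function is $C^2$ near $0$ and has $p=2$. Since $\ln(1/|Y|)\sim2\ln(1/|x|)$, (2.3) gives

$$
\Phi(x)=\Big(4+\frac\mu2+o(1)\Big)\frac{x^4}{\ln^3(1/|x|)}.
$$

The leading term vanishes for $\beta=1/9$, where $\sigma=1$. By Theorem 2.4, multiplying the nonlinear term of $F$ by a suitable factor $1+o(1)$ makes the entire error vanish for this parameter.

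**Example 3.3.** In the Euclidean plane, let $F(x)=x+\|x\|Rx$, where $R$ is a rotation through an angle $\varphi$ with $\cos\varphi=-\sqrt{2/3}$. Then (H) holds and $Y=N(x)$, so the Newton error is asymptotic to $\|x\|^2$ in every direction.

At $x=(1,0)^T$ we have $S=R\operatorname{diag}(2,1)$ and

$$
S^2Y=R\big(4\cos^2\varphi-2\sin^2\varphi,\ 3\cos\varphi\sin\varphi\big)^T=-\sqrt6\,N(Y).
$$

By homogeneity and rotational symmetry, $S^2Y=-\sqrt6\,N(Y)$ for all $x$. For $\mu>0$, (2.2) therefore gives

$$
\Phi(x)=(\mu-\sqrt6)N(Y)+O(\|x\|^5).
$$

Thus $q\ge5$ for $\beta=1/(1-\sqrt6)\approx-0.690$, which lies outside $\mathcal E$. The restriction to scalar equations in Theorem 2.3 is needed even when Newton's method is exactly quadratic in all directions.
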